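\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\cT}{\mathcal T}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\pair}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\renewcommand{\theenumi}{\alph{enumi}}

\title[Renormalised Variational Data Assimilation]{Renormalised Variational Data Assimilation for the Periodic Navier--Stokes Equations in Three Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
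\subjclass[2020]{Primary 49J55, 35Q30; Secondary 60H17, 62G05, 86A10}

\begin{document}
\begin{abstract}
Weakly constrained variational data assimilation (4D--VAR) is studied for the Navier--Stokes equations on the three dimensional torus.
The model error is penalised in $L^2$, and an orthogonal projection of the velocity is observed in space--time white noise.
As the observations come to resolve the whole field, the minimal costs and the optimal controls diverge.
It is shown that, once an explicit counterterm is added, the cost functionals converge in probability to a functional which attains its minimum among Leray--Hopf solutions.
This holds for any positive viscosity, any finite window and any initial condition in $H^1$.
If the whole field is observed in the limit, the optimal trajectories converge to an almost surely unique trajectory which does not depend on how the observations are refined.
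With suitable weights, it recovers any Leray--Hopf solution with the given initial condition and square integrable force at the minimax rate $\epsilon^{4/9}$ in the noise level $\epsilon$.
The main step is a subquadratic bound on the nonlinear part of the stochastic costs, obtained by integrating the noise in a frame moving with the large eddies.
\end{abstract}
\maketitle

\section{Introduction and main results}
\label{sec:introduction}
Meteorologists and oceanographers reconstruct past flows by searching for a trajectory which nearly solves the equations of motion and nearly reproduces the measurements.
In weakly constrained 4D--VAR, both defects are penalised quadratically and their sum is minimised, see~\cite{tremolet}.
The measurements are noisy, and they are increasingly dense in time and in space.
It is therefore natural to ask whether the reconstruction has a limit as the observing system is refined.

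Refinement in time was treated by Br\"ocker~\cite{broecker} for finite dimensional models.
The cost functional then contains an integral against white noise, and the difficulty is to show that the penalty on the control $u$ dominates this integral.
For models with an energy conserving quadratic nonlinearity, such as Galerkin truncations of the Navier--Stokes equations, it is shown in~\cite{broecker} that the integral is $O(\norm{u}^{\theta})$ for any $\theta > 3/2$, and the existence of minimisers follows.
The constants depend on the number of modes.
In this paper we remove the truncation of the model and refine the observations in space as well.
Two obstacles appear.
The infimum of the costs becomes $-\infty$, and in three dimensions the trajectories are not known to be regular.

To describe the problem, let $I = [0, T]$ and $\T = (\R/2\pi\Z)^3$.
Let $H \subset L^2(\T; \R^3)$ be the space of divergence free fields with mean zero, $P$ the orthogonal projection onto $H$, and $H^s$ the corresponding Sobolev spaces.
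We write $(.,.)$ and $\abs{.}$ for the scalar product and norm of $L^2(\T)$, and $\pair{.}{.}$ and $\norm{.}$ for those of $L^2(I \times \T)$.
The norm of $L^p(I \times \T)$ is $\norm{.}_p$.
With $A = -\nu \Delta$ and $B(x, y) = P(x \cdot \nabla y)$, the {\em state equation} is
\begin{equation}
\label{equ:state}
\Phi(x) := \partial_t x + A x + B(x, x) = F + u, \qquad x(0) = \xi,
\end{equation}
where $F$ is a known force and the control $u$ represents model error.
A {\em Leray--Hopf path} is a weakly continuous function $x: I \to H$ with $x(0) = \xi$, $x \in L^2(I; H^1)$ and $\Phi(x) \in L^2(I; H^{-1})$ which satisfies the energy inequality
\begin{equation}
\label{equ:energy}
\tfrac12 \abs{x(t)}^2 - \tfrac12 \abs{\xi}^2
+ \int_0^t \nu \abs{\nabla x}^2 - (\Phi(x), x) \: \dd s \leq 0
\qquad \text{for all } t \in I.
\end{equation}
Let $\cL$ be the set of Leray--Hopf paths with $\Phi(x) \in L^2(I; H)$, and put
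\[
R(x) := 2 + \norm{\Phi(x)}, \qquad \cL_R := \{x \in \cL;\ R(x) \leq R\}.
\]
These sets carry the topology of $L^2(I; H)$.
A {\em feasible process} is a pair $(x, u)$ with $x \in \cL$ and $u = \Phi(x) - F$.

The observations derive from $\dd \eta = \zeta \, \dd t + \epsilon \, \dd W$, where $\zeta$ is the signal and $W$ is a cylindrical Wiener process on $L^2(\T; \R^3)$, defined on a complete probability space.
The $n$th observing system records $\Pi_n \eta$ for some projection $\Pi_n$ of finite rank.

\par\vspace{1ex}\noindent\textbf{Problem VAR$_n$.}
{\itshape Minimise the cost functional
\begin{equation}
\label{equ:cost}
\cA_n(x) = \frac{\mu^2}{2} \norm{u}^2 + \frac12 \norm{\Pi_n x}^2 - \int_I (\Pi_n x, \dd \eta)
\end{equation}
over all feasible processes $(x, u)$.}
\par\vspace{1ex}

The following assumptions are in force throughout.
\begin{hypothesis}
\label{hyp:main}
\begin{enumerate}
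\item The constants $\nu, T, \epsilon, \mu$ are positive.
The data $\xi \in H^1$, $F \in L^2(I; H)$ and $\zeta \in L^2(I \times \T; \R^3)$ are deterministic.
\item Each $\Pi_n$ is the orthogonal projection of $L^2(\T; \R^3)$ onto a finite dimensional space of smooth fields.
There is an orthogonal projection $\Pi$ with $\Pi_n x \to \Pi x$ for all $x \in H$.
\end{enumerate}
\end{hypothesis}
The function $t \mapsto \Pi_n x(t)$ is absolutely continuous, so the last term in~\eqref{equ:cost}, the {\em stochastic costs}, is a pathwise Riemann--Stieltjes integral.
We call the observations {\em complete} if $\Pi x = x$ for all $x \in H$.
Examples are an increasing number of Fourier modes, or of smooth local averages whose kernels span a dense subspace.
Incomplete observations arise if only an open region or only one component of the velocity is seen.
The basic properties of feasible processes are as follows.
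\begin{lemma}
\label{lem:welldefined}
\begin{enumerate}
\item The set $\cL$ is not empty.
Each $\cL_R$ is compact, and $\Phi$ is continuous from $\cL_R$ to $L^2(I; H)$ with the weak topology.
\item Let $z \in L^{\infty}(I; H \cap C^1)$ with $(\partial_t + A) z \in L^2(I; H^{-1})$ and $z(0) = 0$.
If $x$ is a Leray--Hopf path, then so is $x + z$.
If moreover $(\partial_t + A) z \in L^2(I; H)$, then $\cL + z = \cL$.
\end{enumerate}
\end{lemma}

The roughest part of an optimal control is a multiple of the costate of the Stokes problem.
For a bounded operator $\Gamma$ on $L^2(\T; \R^3)$, define this costate and the flow it drives by
\begin{equation}
\label{equ:costate}
\lambda^{\Gamma}(t) = \int_t^T e^{-(s - t) A} P \Gamma \: \dd W(s),
\qquad
z^{\Gamma}(t) = \int_0^t e^{-(t - s) A} \lambda^{\Gamma}(s) \: \dd s.
\end{equation}
We write $\lambda^n, z^n$ if $\Gamma = \Pi_n$, and $\lambda, z$ if $\Gamma = \Pi$.
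In general $\lambda$ is only a distribution in space, of regularity just below $-1/2$.
With $\gamma := \epsilon / \mu^2$, the {\em renormalised costs} are
\begin{equation}
\label{equ:renormalised}
J_n(y) := \cA_n(y + \gamma z^n) + \frac{\epsilon \gamma}{2} \norm{\lambda^n}^2,
\qquad y \in \cL.
\end{equation}
The counterterm does not depend on $y$.
By Lemma~\ref{lem:welldefined}(b), minimising $J_n$ is therefore the same as solving Problem VAR$_n$.
Our main result is that the problem has a limit in this form.

\begin{theorem}[Existence]
\label{thm:existence}
Under Hypothesis~\ref{hyp:main}, there is a random functional $J$ on $\cL$, depending on $\Pi$ but not on the sequence $(\Pi_n)$, with the following properties.
\begin{enumerate}
\item For every $R$, we have $\sup_{\cL_R} \abs{J_n - J} \to 0$ in probability.
\item Almost surely, $J$ and all $J_n$ attain their minima over $\cL$.
Further, $\min J_n \to \min J$ in probability.
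\item If $y$ minimises $J$, then $x = y + \gamma z$ is a Leray--Hopf path, and its control $u = \Phi(x) - F$ satisfies $u - \gamma \lambda \in L^2(I; H)$.
We call $(x, u)$ a {\em renormalised optimal process}.
\item For any measurable choice of solutions $(x^n, u^n)$ of Problem VAR$_n$,
\[
\inf \big\{ \norm{x^n - x} + \norm{(u^n - \gamma \lambda^n) - (u - \gamma \lambda)} \big\} \to 0
\quad \text{in probability},
\]
the infimum being over all renormalised optimal processes.
\end{enumerate}
\end{theorem}

\begin{theorem}[Uniqueness]
\label{thm:uniqueness}
Assume Hypothesis~\ref{hyp:main}.
\begin{enumerate}
\item Almost surely, $\Pi x$ is the same for all renormalised optimal processes.
\item If the observations are complete, there is almost surely exactly one renormalised optimal process $(\hat{x}, \hat{u})$.
It is a measurable function of $\eta$, and $\norm{x^n - \hat{x}} \to 0$ in probability.
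\item If the observations are complete, then $\min \cA_n \to -\infty$ and $\norm{u^n} \to \infty$ in probability, and $\hat{u} \notin L^2(I; H)$ almost surely.
\end{enumerate}
\end{theorem}
Item~(c) shows that renormalisation cannot be avoided: the trajectory $\hat{x}$ spends an infinite amount of control on fitting the noise.
It is nevertheless a rate optimal estimator.

\begin{theorem}[Accuracy]
\label{thm:accuracy}
Assume Hypothesis~\ref{hyp:main} with complete observations, and fix $\nu, T, \xi, F$.
\begin{enumerate}
\item If $\mu = \epsilon^{4/9}$, then for every $R$
\[
\lim_{K \to \infty} \ \sup_{0 < \epsilon \leq 1} \ \sup_{\zeta \in \cL_R}
\P \big( \norm{\hat{x} - \zeta} > K \epsilon^{4/9} \big) = 0.
\]
\item There are $R$ and $c > 0$ so that, with the infimum over all measurable functions $\tilde{x}$ of $\eta$,
\[
\lim_{\epsilon \to 0} \ \inf_{\tilde{x}} \ \sup_{\zeta \in \cL_R}
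\P \big( \norm{\tilde{x} - \zeta} > c \, \epsilon^{4/9} \big) = 1.
\]
\end{enumerate}
\end{theorem}
None of these results requires small data.
We neither assume nor prove that Leray--Hopf solutions are smooth or determined by their force.
In particular, the signal in Theorem~\ref{thm:accuracy}(a) is allowed to have singularities.

Section~\ref{sec:regularity} contains the proof of Lemma~\ref{lem:welldefined} and some deterministic estimates.
In Section~\ref{sec:stochasticcosts} we prove the bound on which everything else rests (Theorem~\ref{thm:key}): for any $\theta > 27/14$ there is a random constant $K$ so that
\begin{equation}
\label{equ:keyintro}
\abs{\pair{y \otimes y}{\nabla \lambda}} \leq K R(y)^{\theta}
\qquad \text{for all } y \in \cL.
\end{equation}
Theorems~\ref{thm:existence}, \ref{thm:uniqueness} and~\ref{thm:accuracy} are proved in Sections~\ref{sec:existence}, \ref{sec:uniqueness} and~\ref{sec:accuracy}, respectively.
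We do not claim that $27/14$ is sharp.
What matters is that it is smaller than $2$, although the left hand side of~\eqref{equ:keyintro} is quadratic in $y$ and $\nabla \lambda$ has regularity below $-3/2$.
Interpolating between a bound on $y$ and a bound on $\partial_t y$, as in~\cite{broecker}, does not achieve this.
At the dissipation wave number $R^{1/2}$ it gives exactly $R^2$, because the large eddies sweep the small ones rapidly past a fixed observer.
Sweeping only displaces the small eddies though, and we gain a power of $R$ by following it.

To our knowledge, earlier existence results do not cover this situation.
Optimal control of the three dimensional equations with regular costs is treated in~\cite{fursikov}.
Bayesian data assimilation for the two dimensional equations with finitely many measurements is analysed in~\cite{cotter,hoang,nickltiti}.
Penalised least squares in white noise is studied in~\cite{kekkonen} for linear problems and in~\cite{nicklgeerwang} for nonlinear ones.
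The latter theory needs sublevel sets of the penalty whose images have a finite Dudley entropy integral.
Here their metric entropy at scale $\delta$ is of order $\delta^{-5/2}$ already for the Stokes equations, so the integral diverges.
In this regime, minimum contrast estimators can also fail to be rate optimal~\cite{birge}.

Several ideas are borrowed from the theory of singular stochastic PDEs.
The shift by $z$ is that of~\cite{daprato}, completing the square with a divergent control appears in~\cite{barashkov}, and a renormalised random energy is minimised in~\cite{ignat}.
A frequency cut--off depending on the size of the solution is used in~\cite{hairerrosati}.
Substituting a variable coefficient into a family of constant coefficient solutions is the device of~\cite{ottoweber}.
Frames moving with a mollified flow were used for deterministic regularity estimates in~\cite{vasseur}.

\section{Regularity of feasible processes}
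\label{sec:regularity}
The symbol $\lesssim$ hides constants which may depend on $\nu, T, \xi, F$ and the exponent $\theta$, but not on $\epsilon$ or $\mu$.
The indices $i, j$ label components and are summed when repeated, with $(x \otimes y)_{ij} = x_i y_j$ and $(\nabla y)_{ij} = \partial_i y_j$.
The energy inequality and the Sobolev embedding give
\begin{equation}
\label{equ:apriori}
\sup_{t \in I} \abs{y(t)} + \norm{\nabla y} + \norm{y}_{10/3} \lesssim R
\qquad \text{for } y \in \cL_R.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:welldefined}]
Let $x \in L^2(I; H^2) \cap H^1(I; H)$ with $x(0) = \xi$.
Then $x \in C(I; H^1)$, and $\abs{B(x, x)} \lesssim \abs{\nabla x}^{3/2} \abs{A x}^{1/2}$ is square integrable.
Such an $x$ satisfies~\eqref{equ:energy} with equality, so it belongs to $\cL$, and $R(x)$ is bounded in terms of the norm of $x$ in this space.
An example is $x(t) = e^{-tA} \xi$.

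On $\cL_R$, the derivative $\partial_t y$ is bounded in $L^{4/3}(I; H^{-1})$.
By the Aubin--Lions lemma (see~\cite{temam}, Ch.~III), any sequence in $\cL_R$ has a subsequence converging strongly in $L^2(I; H)$, weakly in $L^2(I; H^1)$, and weakly in $H$ at every time.
The forces then converge weakly to the force of the limit.
Hence $\int_0^t (\Phi(y), y) \, \dd s$ converges, and~\eqref{equ:energy} is preserved.
This proves~(a).

For~(b), put $\tilde{x} = x + z$ and $g = (\partial_t + A) z$.
Then
\begin{equation}
\label{equ:shift}
\Phi(\tilde{x}) = \Phi(x) + g + B(x, z) + B(z, \tilde{x}),
\end{equation}
and the last two terms belong to $L^2(I; H)$.
The product rule holds for $(x, z)$ and $\abs{z}^2$, as one sees by truncating the Fourier series.
So the left hand sides of~\eqref{equ:energy} for $\tilde{x}$ and for $x$ differ by the time integral of
\[
(\partial_t x + A x, z) + (g, \tilde{x}) - (\Phi(\tilde{x}), \tilde{x}) + (\Phi(x), x)
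= - (B(x, x), z) - (B(x, z), x) = 0. \qedhere
\]
\end{proof}

We use a Littlewood--Paley decomposition and refer to~\cite{bahouri} for its standard properties.
The letters $k, l$ run through $\{1, 2, 4, \ldots\}$.
Fix a smooth real radial function $\chi$ supported in $\{1/2 \leq \abs{m} \leq 2\}$ with $\sum_k \chi(m/k)^2 = 1$ for $\abs{m} \geq 1$.
Let $\Delta_k$ be the Fourier multiplier with symbol $\chi(m/k)$, and write $y_k = \Delta_k y$.
Thus $\Delta_k$ is convolution with $\rho_k(h) = k^3 \rho(kh)$ for a Schwartz function $\rho$ on $\R^3$, and $\sum_k \Delta_k^2$ is the identity on functions with mean zero.
Similarly, $S_M$ denotes a smooth cut--off whose symbol is one for $\abs{m} \leq M$ and zero for $\abs{m} \geq 2M$.

The next lemma improves on~\eqref{equ:apriori} at high frequencies.
Its proof applies the $L^1$ vorticity argument of~\cite{constantin,lions} to each block separately, using the commutator bound of~\cite{diperna}.
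For related estimates of higher derivatives, see~\cite{vasseur}.

\begin{lemma}
\label{lem:blocks}
Let $y \in \cL_R$ and $\ell = \log(kR)$. Then
\begin{align}
\norm{y_k}_1 & \lesssim \ell \, (R^2 k^{-3} + R k^{-2}), \label{equ:l1}\\
\norm{y_k}_{4/3} & \lesssim \ell \, R^{3/2} k^{-2}, \label{equ:l43}\\
\norm{y_k}_{10/7} & \lesssim \ell \, R^{7/5} k^{-9/5}, \label{equ:l107}\\
\norm{\Delta_k (y \otimes y)}_1 & \lesssim \ell \, R^{12/5} k^{-9/5}, \label{equ:stress}\\
\norm{\partial_t y_k + y \cdot \nabla y_k}_1 & \lesssim \ell \, (R^2 k^{-1} + R). \label{equ:material}
\end{align}
\end{lemma}
\begin{proof}
Let $f = \Phi(y)$ and $\omega = \curl y$.
The block $\omega_k$ is a trigonometric polynomial with absolutely continuous coefficients, and it satisfies
\[
\partial_t \omega_k + y \cdot \nabla \omega_k - \nu \Delta \omega_k = r + \curl f_k,
\]
where, at a point $p \in \T$,
\[
r(p) = \Delta_k(\omega \cdot \nabla y)(p)
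+ \int_{\R^3} \nabla \rho_k(h) \cdot \big( y(p) - y(p - h) \big) \, \omega(p - h) \: \dd h.
\]
The $L^2(\T)$ norm of $y - y(. - h)$ is at most $\abs{h} \abs{\nabla y}$, and $\int \abs{h} \abs{\nabla \rho_k(h)} \, \dd h$ does not depend on $k$.
Hence $\norm{r}_1 \lesssim \norm{\nabla y}^2 \lesssim R^2$.

Let $g$ be a component of $\omega_k$.
Multiply its equation by $\psi(g) = \sgn(g) \log(1 + \abs{g})$ and integrate over $I \times \T$.
The transport term vanishes.
The primitive of $\psi$ vanishing at zero lies between $0$ and $g^2/2$, so the initial term is bounded because $\xi \in H^1$.
Bernstein's inequality gives $\norm{g}_{\infty} \lesssim k^{5/2} R$, so $\norm{\psi(g)}_{\infty} \lesssim \ell$.
After integrating the term with $\curl f_k$ by parts, we find
\[
D := \int_{I \times \T} \frac{\abs{\nabla g}^2}{1 + \abs{g}} \lesssim 1 + \ell R^2 + R D^{1/2},
\qquad \text{hence } D \lesssim \ell R^2.
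\]
The inequalities of Bernstein and H\"older now yield
\[
k \norm{g}_1 \lesssim \norm{\nabla g}_1 \lesssim D^{1/2} (1 + \norm{g}_1)^{1/2},
\qquad
k \norm{g}_{4/3} \lesssim \norm{\nabla g}_{4/3} \lesssim D^{1/2} (1 + \norm{g})^{1/2}.
\]
Therefore $\norm{g}_1 \lesssim D k^{-2} + D^{1/2} k^{-1}$ and $\norm{g}_{4/3} \lesssim (DR)^{1/2} k^{-1}$.
As $y_k$ is divergence free with frequencies of order $k$, we have $k \norm{y_k}_q \lesssim \norm{\omega_k}_q$ for all $q \geq 1$.
This gives~\eqref{equ:l1} and~\eqref{equ:l43}.
The bound~\eqref{equ:l107} follows from $\norm{y_k}_{10/7} \leq \norm{y_k}_{4/3}^{4/5} \norm{y_k}^{1/5}$ and $\norm{y_k} \lesssim R/k$.

Put $y' = \sum_{l \geq k/8} \Delta_l y_l$.
The product $(y - y') \otimes (y - y')$ has frequencies at most $k/4$ and is annihilated by $\Delta_k$.
Thus $\norm{\Delta_k(y \otimes y)}_1 \lesssim \norm{y}_{10/3} \norm{y'}_{10/7}$, and~\eqref{equ:stress} follows by summing~\eqref{equ:l107}.

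Finally,
\[
\partial_t y_k + y \cdot \nabla y_k
= \nu \Delta y_k + f_k
+ \big\{ y \cdot \nabla y_k - \Delta_k (y \cdot \nabla y) \big\}
+ \nabla \Delta^{-1} \Delta_k (\partial_i y_j \, \partial_j y_i).
\]
The term in braces equals $\int \rho_k(h) (y(p) - y(p - h)) \cdot \nabla y(p - h) \, \dd h$.
This term and the last one, which is the pressure, have $L^1$ norm $\lesssim k^{-1} \norm{\nabla y}^2$.
Using~\eqref{equ:l1} for the viscous term, we obtain~\eqref{equ:material}.
\end{proof}

\section{An estimate for the stochastic costs}
\label{sec:stochasticcosts}
Fix $\theta \in (27/14, 2)$.
Let $\cC$ be the Banach space of functions $E: \cL \to \R$ which are continuous on each $\cL_R$ and have finite norm
\[
\norm{E}_{\cC} := \sum_{R \in \{2, 4, 8, \ldots\}} R^{-\theta} \sup_{\cL_R} \abs{E},
\]
the supremum over an empty set being zero.
Clearly $\abs{E(y)} \leq 4 \norm{E}_{\cC} R(y)^{\theta}$.
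For a bounded operator $\Gamma$, let $\sigma_k$ be the operator norm of $\Delta_k P \Gamma$, and define
\[
\cT_k^{\Gamma}(y) := \pair{\Delta_k(y \otimes y)}{\nabla \lambda_k^{\Gamma}}.
\]
This function is continuous in $y$ and linear in $\Gamma$.

\begin{theorem}
\label{thm:key}
There is a $\delta > 0$ so that $\E \norm{\cT_k^{\Gamma}}_{\cC} \lesssim \sigma_k k^{-\delta}$ for all $k$ and all bounded $\Gamma$.
In particular, the series $\cT^{\Gamma} := \sum_k \cT_k^{\Gamma}$ converges in $\cC$ almost surely.
\end{theorem}
If $\lambda^{\Gamma}$ is smooth in space, then $\cT^{\Gamma}(y) = \pair{y \otimes y}{\nabla \lambda^{\Gamma}}$.
In general, the series defines the left hand side of~\eqref{equ:keyintro}.

\begin{proof}
We drop $\Gamma$ from the notation and put $W_k = \Delta_k P \Gamma W$, a finite dimensional Brownian motion with values in the trigonometric polynomials.
By linearity we may assume $\sigma_k = 1$, so the value of $W_k$ at any point has variance $\lesssim k^3$ per unit time.
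With $\ell = \log(kR)$, we will show that for $R \geq 2$
\begin{equation}
\label{equ:tworanges}
\E \sup_{\cL_R} \abs{\cT_k} \lesssim
\begin{cases}
\ell^2 R^{19/10} (R^{5/3}/k)^{3/10} & \text{if } k > R^{5/3},\\
\ell^2 R^{27/14} & \text{if } k \leq R^{5/3}.
\end{cases}
\end{equation}
Since $19/10 < 27/14 < \theta$, both bounds are $\lesssim R^{\theta - \delta} k^{-\delta}$ for small $\delta$, and summing over $R$ proves the theorem.

We need a consequence of Dudley's entropy bound (\cite{ledoux}, Ch.~11).
Let $X$ be a continuous centred Gaussian field on a box of dimension at most seven and diameter at most $Q$, where $Q \geq 2$.
If $\E X(q)^2 \leq s^2$ and $\E (X(q) - X(q'))^2 \leq Q s^2 \abs{q - q'}$ for all $q, q'$, then
\begin{equation}
\label{equ:dudley}
\E \sup \abs{X} \lesssim s \sqrt{\log Q}.
\end{equation}

{\em Step 1: high frequencies.}
The field $\lambda_k$ has pointwise variance $\lesssim k^3/k^2$, and~\eqref{equ:dudley} applies with $Q$ polynomial in $k$. Thus
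\begin{equation}
\label{equ:lambdak}
\E \norm{\lambda_k}_{\infty} \lesssim k^{1/2} \sqrt{\log 2k}.
\end{equation}
By~\eqref{equ:stress} and Bernstein's inequality, $\abs{\cT_k(y)} \lesssim \ell R^{12/5} k^{-4/5} \norm{\lambda_k}_{\infty}$ on $\cL_R$.
This proves the first case of~\eqref{equ:tworanges}.

{\em Step 2: return to the stochastic integral.}
From now on, $k \leq R^{5/3}$ and $y \in \cL_R$.
We have $\dd W_k = -\dd \lambda_k + A \lambda_k \, \dd t$ and $\lambda_k(T) = 0$.
Integration by parts gives
\begin{equation}
\label{equ:duality}
\int_I (y_k, \dd W_k) = (\xi_k, \lambda_k(0)) + \pair{\Delta_k \Phi(y)}{\lambda_k} + \cT_k(y).
\end{equation}
The first two terms on the right are $\lesssim R \norm{\lambda_k}_{\infty}$, which has expectation $\lesssim \ell R^{11/6}$.
As $11/6 < 27/14$, it remains to bound the integral on the left.

{\em Step 3: the moving frame.}
Let $M = R^{1/7}$, $v = S_M y$ and $D_t = \partial_t + v \cdot \nabla$.
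By~\eqref{equ:apriori} and Bernstein's inequality,
\[
\norm{y - v} \lesssim R/M, \qquad \norm{y - v}_{10/3} \lesssim R, \qquad \norm{v}_{\infty} \leq C M^{3/2} R
\]
for some constant $C$.
Further, $\partial_t v = S_M(\Phi(y) - A y - B(y, y))$, and $y \cdot \nabla y$ has norm $\lesssim R^2$ in $L^2(I; L^1(\T))$. Hence
\begin{equation}
\label{equ:acceleration}
\norm{D_t v} \lesssim M^{3/2} R^2 = R^{31/14}.
\end{equation}
Define
\[
a = \min\{R k^{-1},\ R^2 k^{-3} + R k^{-2}\},
\qquad
b = R^2 k^{-1} + R + \min\{R^{13/7},\ R^{12/5} k^{-4/5}\}.
\]
Then
\begin{equation}
\label{equ:ab}
\norm{y_k}_1 \lesssim \ell a, \qquad \norm{D_t y_k}_1 \lesssim \ell b.
\end{equation}
The first bound follows from~\eqref{equ:apriori} and~\eqref{equ:l1}.
For the second, use~\eqref{equ:material} and estimate $\norm{(y - v) \cdot \nabla y_k}_1$ either by $\norm{y - v} \norm{\nabla y_k}$ or by $\norm{y - v}_{10/3} \norm{\nabla y_k}_{10/7}$.

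From the definition of $a$ we have $k^2 a \lesssim R^{3/2}$ and $k^3 a \leq R^2 + Rk$.
Since $k \leq R^{5/3}$, it follows that
\begin{equation}
\label{equ:abbound}
k^3 a b \lesssim R^{7/2} + R^{11/3} + R^2 R^{13/7} + R^{17/5} k^{1/5} \lesssim R^{27/7}.
\end{equation}
Define a damping rate $\Omega$ by
\begin{equation}
\label{equ:omega}
k^{3/2} \Omega^{1/2} a = R^{27/14}.
\end{equation}
This number depends only on $k$ and $R$, and $1 \lesssim \Omega \lesssim R^4$.

{\em Step 4: the noise in the moving frame.}
For a constant velocity $c \in \R^3$, consider the Wiener integral
\[
G(t, p; c) = \int_t^T e^{-\Omega (s - t)} \, W_k\big(\dd s,\, p + (s - t) c\big).
\]
Integrating by parts in each Fourier mode shows that $G$ is smooth in $(p, c)$, that $G + W_k$ is continuously differentiable in $(t, c)$, and that
\[
\partial_t (G + W_k) = \Omega G - c \cdot \nabla G, \qquad G(T, .\,; c) = 0.
\]
The variances of $G$ and $\partial_c G$ are $\lesssim k^3 \Omega^{-1}$ and $\lesssim k^5 \Omega^{-3}$, respectively.
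Let $G^*$ and $G^{**}$ be the suprema of $\abs{G}$ and $\abs{\partial_c G}$ over $t \in I$, $p \in \T$ and $\abs{c} \leq C M^{3/2} R$.
On this set,~\eqref{equ:dudley} applies to both fields with $Q$ polynomial in $R$, so
\begin{equation}
\label{equ:gsup}
\E G^* \lesssim \ell \, k^{3/2} \Omega^{-1/2}, \qquad \E G^{**} \lesssim \ell \, k^{5/2} \Omega^{-3/2}.
\end{equation}
These two random variables do not depend on $y$.

Now substitute $c = v(t, p)$, that is, put $\Lambda(t, p) = G(t, p; v(t, p))$.
The function $\Lambda + W_k$ is absolutely continuous in time, and the chain rule gives
\[
\partial_t (\Lambda + W_k) = \Omega \Lambda - v \cdot \nabla \Lambda + D_t v \cdot \partial_c G,
\]
with $\partial_c G$ evaluated at $c = v$.
We test this against $y_k$ and integrate by parts in time and space.
As $v$ is divergence free, we obtain the pathwise identity
\[
\int_I (y_k, \dd W_k)
= (\xi_k, \Lambda(0)) + \pair{\Omega y_k + D_t y_k}{\Lambda} + \pair{y_k}{D_t v \cdot \partial_c G}.
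\]
By~\eqref{equ:acceleration}, \eqref{equ:ab}, $b \geq 1$ and $\norm{y_k} \lesssim R/k$, its right hand side is bounded in absolute value by a multiple of $\ell (\Omega a + b) G^* + k^{-1} R^{45/14} G^{**}$.
Taking expectations and using~\eqref{equ:gsup} and~\eqref{equ:omega},
\[
\begin{split}
\E \sup_{\cL_R} \Big| \int_I (y_k, \dd W_k) \Big|
& \lesssim \ell^2 k^{3/2} \big( \Omega^{1/2} a + \Omega^{-1/2} b + \Omega^{-3/2} R^{45/14} \big)\\
& = \ell^2 \big( R^{27/14} + k^3 a b \, R^{-27/14} + (k^2 a)^3 R^{-36/14} \big).
\end{split}
\]
By~\eqref{equ:abbound} and $k^2 a \lesssim R^{3/2}$, this is $\lesssim \ell^2 R^{27/14}$, which completes the proof of~\eqref{equ:tworanges}.
\end{proof}

\section{Proof of existence result}
\label{sec:existence}
We first show that the random objects entering $J_n$ converge.
Write $C^{\alpha}$ for the Besov space $B^{\alpha}_{\infty, \infty}(\T)$ if $\alpha$ is not an integer.
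We use that multiplication is continuous from $C^{\alpha} \times C^{\beta}$ to $C^{\alpha}$ if $\alpha < 0 < \alpha + \beta$, as well as the usual smoothing estimates for $e^{-tA}$, see~\cite{bahouri}.
One product just misses the condition $\alpha + \beta > 0$, namely
\[
\vartheta^n := \cB(\lambda^n, z^n), \qquad \text{where } \cB(f, g) := P(f_j \nabla g_j).
\]

\begin{lemma}
\label{lem:objects}
The following limits exist in probability and depend only on $\Pi$ and $W$.
\begin{enumerate}
\item $\cT^{\Pi_n} \to \cT^{\Pi}$ in $\cC$.
\item $\lambda^n \to \lambda$ in $L^{\infty}(I; C^{-5/8})$, and $z^n \to z$ in $L^{\infty}(I; C^{11/8})$.
\item The functions $y \mapsto \pair{\nabla y}{z^n \otimes \lambda^n}$ converge in $\cC$.
\item The fields $\vartheta^n$ converge in $L^2(I; H^{-1})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $\Gamma = \Pi - \Pi_n$.
Then $\sigma_k \leq 2$, and $\sigma_k \to 0$ as $n \to \infty$ for each $k$, because $\sigma_k$ is also the norm of $(\Pi - \Pi_n) P \Delta_k$ and $P \Delta_k$ has finite rank.
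Item~(a) follows from Theorem~\ref{thm:key} by dominated convergence.
Likewise, \eqref{equ:lambdak} gives
\[
\E \sum_k k^{-5/8} \norm{\lambda_k^{\Gamma}}_{\infty} \lesssim \sum_k \sigma_k k^{-1/8} \sqrt{\log 2k} \to 0.
\]
Since $\norm{z_k^{\Gamma}}_{\infty} \lesssim k^{-2} \norm{\lambda_k^{\Gamma}}_{\infty}$, this proves~(b).

By~(b), $z^n \otimes \lambda^n$ converges in $L^{\infty}(I; C^{-5/8})$.
If $g$ has norm one in this space and $y \in \cL_R$, then~\eqref{equ:l43} gives
\[
\abs{\pair{\nabla y_k}{g_k}} \lesssim \log(kR) R^{3/2} k^{-3/8}.
\]
Summing over $k$, we see that $g$ defines an element of $\cC$ of bounded norm, and~(c) follows.

For~(d), we split the stochastic integral defining $\lambda^n(s)$ at time $t$.
This gives
\[
z^n(t) = q^n(t) - e^{-2tA} q^n(t) + \tilde{z}^n(t),
\]
where
\[
q^n = (2A)^{-1} \lambda^n, \qquad
\tilde{z}^n(t) = \int_0^t e^{-(t - s)A} (1 - e^{-2sA}) (2A)^{-1} P \Pi_n \: \dd W(s).
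\]
By~(b), $q^n$ converges in $L^{\infty}(I; C^{11/8})$.
We treat the three contributions to $\vartheta^n$ in turn.
As $\lambda^n = -2 \nu \Delta q^n$ and $P$ annihilates gradients,
\[
\cB(\lambda^n, q^n) = -2 \nu P \partial_i \big( \partial_i q^n_j \, \nabla q^n_j \big),
\]
which converges in $L^2(I; H^{-1})$ because $\nabla q^n$ converges uniformly.
Next, $\nabla e^{-2tA}$ maps $C^{11/8}$ to $C^{3/4}$ with norm $\lesssim t^{-3/16}$.
So the second contribution converges in $L^2(I; C^{-5/8})$, and hence in $L^2(I; H^{-1})$.

For the third, note that $\cB_0 := \cB(A^{-1/2} \,.\,, A^{-3/2} \,.\,)$ is a Hilbert--Schmidt operator from $H \otimes H$ to $H^{-1}$.
Indeed, its squared norm is bounded by a multiple of
\[
\sum \abs{m + m'}^{-2} \abs{m}^{-2} \abs{m'}^{-4} \leq \Big( \sum_{m \neq 0} \abs{m}^{-4} \Big)^2 < \infty,
\]
where the first sum is over $m, m' \in \Z^3$ with $m, m', m + m' \neq 0$.
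If $f$ and $g$ are independent smooth centred Gaussian fields, and $C_f, C_g$ are the covariance operators of $A^{1/2} f$ and $A^{3/2} g$, then
\begin{equation}
\label{equ:trace}
\E \abs{\cB(f, g)}_{H^{-1}}^2 = \tr \big( \cB_0^* \cB_0 \, (C_f \otimes C_g) \big).
\end{equation}
The fields $\lambda^n(t)$ depend on the noise after time $t$, and the fields $\tilde{z}^n(t)$ on the noise before time $t$.
Thus~\eqref{equ:trace} applies, at each time, to both terms on the right hand side of
\[
\cB(\lambda^n, \tilde{z}^n) - \cB(\lambda^{n'}, \tilde{z}^{n'})
= \cB(\lambda^n - \lambda^{n'}, \tilde{z}^n) + \cB(\lambda^{n'}, \tilde{z}^n - \tilde{z}^{n'}).
\]
Since $\int_0^{\infty} A e^{-2sA} \, \dd s = 1/2$, all covariance operators which occur are bounded uniformly in $t, n, n'$.
Those belonging to the differences tend to zero weakly as $n, n' \to \infty$, because $(\Pi_n - \Pi_{n'}) P \to 0$ strongly.
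As $\cB_0^* \cB_0$ is of trace class, the traces tend to zero, and dominated convergence in $t$ shows that the third contribution is a Cauchy sequence.

Two sequences of projections with the same limit can be interlaced, so the limits depend on the sequence only through $\Pi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:existence}]
Let $y \in \cL$, $x = y + \gamma z^n$ and $u = \Phi(x) - F$.
The field $\lambda^n$ is smooth in space, and the computation leading to~\eqref{equ:duality} gives
\[
\int_I (\Pi_n x, \dd W) = (\xi, \lambda^n(0)) + \pair{F + u}{\lambda^n} + \pair{x \otimes x}{\nabla \lambda^n}.
\]
We expand the last term and integrate by parts wherever $z^n$ occurs.
The right hand side becomes $\pair{u}{\lambda^n} + E_n(y) + c_n$, with
\[
\begin{split}
E_n(y) & = \cT^{\Pi_n}(y) - \gamma \pair{y}{\vartheta^n} - \gamma \pair{\nabla y}{z^n \otimes \lambda^n},\\
c_n & = (\xi, \lambda^n(0)) + \pair{F}{\lambda^n} - \gamma^2 \pair{z^n}{\vartheta^n}.
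\end{split}
\]
The counterterm in~\eqref{equ:renormalised} completes the square in $u$, so that
\begin{equation}
\label{equ:jn}
J_n(y) = \frac{\mu^2}{2} \norm{w_n(y)}^2 + \frac12 \norm{\Pi_n x}^2 - \pair{\Pi_n x}{\zeta} - \epsilon E_n(y) - \epsilon c_n.
\end{equation}
Here $w_n(y) = u - \gamma \lambda^n$, which by~\eqref{equ:shift} equals
\begin{equation}
\label{equ:wn}
w_n(y) = \Phi(y) - F + \gamma B(y, z^n) + \gamma B(z^n, y) + \gamma^2 B(z^n, z^n).
\end{equation}
By Lemma~\ref{lem:objects} and~\eqref{equ:apriori}, $E_n$ converges in probability to some $E \in \cC$.
The numbers $c_n$ converge in probability to some $c_{\infty}$; for the term $\pair{F}{\lambda^n}$ this follows from the It\^{o} isometry.
We define $w$ and $J$ by~\eqref{equ:wn} and~\eqref{equ:jn}, with $z, \Pi, E, c_{\infty}$ in place of $z^n, \Pi_n, E_n, c_n$.

Every subsequence has a further subsequence along which all these objects converge almost surely.
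It suffices to prove the convergence statements along such a subsequence, and we fix a realisation of the noise.
By~\eqref{equ:apriori} and the convergence of $z^n$ in $L^{\infty}(I; C^1)$, we have $w_n \to w$ in $L^2(I; H)$, uniformly on $\cL_R$.
Further, $\Pi_n \to \Pi$ uniformly on compact subsets of $L^2(I; H)$.
This proves~(a).

To obtain coercivity, solve~\eqref{equ:wn} for $\Phi(y)$ and insert the result into the energy inequality for $y$.
We have $(B(z^n, y), y) = 0$ and $\abs{(B(y, z^n), y)} \leq \norm{\nabla z^n}_{\infty} \abs{y}^2$.
Gr\"onwall's inequality therefore bounds $\sup_t \abs{y(t)} + \norm{\nabla y}$ by a multiple of $1 + \norm{w_n(y)}$.
Returning to~\eqref{equ:wn}, we get
\begin{equation}
\label{equ:equivalence}
K^{-1} R(y) \leq 1 + \norm{w_n(y)} \leq K R(y),
\end{equation}
where $K$ depends only on $\nu, T, \xi, F$ and an upper bound for $\gamma z^n$ in $L^{\infty}(I; C^1)$.
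The same holds for $w$.
The second and third terms of~\eqref{equ:jn} add up to at least $-\norm{\zeta}^2/2$, and $\abs{E_n(y)} \leq 4 \norm{E_n}_{\cC} R(y)^{\theta}$ with $\theta < 2$.
Hence, for some $K'$ independent of $n$,
\begin{equation}
\label{equ:coercive}
J_n(y) \geq R(y)^2/K' - K', \qquad J(y) \geq R(y)^2/K' - K'.
\end{equation}

On $\cL_R$, the maps $w_n$ and $w$ are continuous into $L^2(I; H)$ with the weak topology, by Lemma~\ref{lem:welldefined}(a) and~\eqref{equ:apriori}.
All other terms of~\eqref{equ:jn} are continuous there.
So $J_n$ and $J$ are lower semicontinuous on the compact sets $\cL_R$, and by~\eqref{equ:coercive} they attain their minima.
(For a single $n$, this argument needs no subsequence.)
Comparison with a fixed element of $\cL$ shows that all minimisers lie in one set $\cL_R$.
Together with~(a), this proves~(b).
Item~(c) follows from Lemma~\ref{lem:welldefined}(b) and~\eqref{equ:shift}, which gives $u - \gamma \lambda = w(y)$.

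Finally, let $y^n = x^n - \gamma z^n$, which minimises $J_n$.
Any subsequence has a further subsequence converging to some $y \in \cL_R$, and
\[
J(y) \leq \liminf J(y^n) = \lim J_n(y^n) = \min J.
\]
Thus $y$ is a minimiser and $J_n(y^n) \to J(y)$.
All terms of~\eqref{equ:jn} other than the first converge, so $\norm{w_n(y^n)} \to \norm{w(y)}$.
Since $w_n(y^n) \to w(y)$ weakly, the convergence is strong, and~(d) follows.
\end{proof}

\section{The value function and uniqueness}
\label{sec:uniqueness}
In~\cite{broecker}, uniqueness is related to the differentiability of the value function with respect to the initial condition.
We differentiate with respect to the signal instead, since the value is a concave function of the signal.
Arguments of this kind are classical for maxima of Gaussian processes, see e.g.~\cite{kim}.

\begin{proof}[Proof of Theorem~\ref{thm:uniqueness}]
Fix $e \in L^2(I \times \T; \R^3)$.
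For $s \in \R$, put
\[
\begin{split}
V_n(s; \eta) & = \min_{x \in \cL} \big\{ \cA_n(x) - s \pair{\Pi_n x}{e} \big\} - \min \cA_n,\\
V(s) & = \min_{y \in \cL} \big\{ J(y) - s \pair{\Pi (y + \gamma z)}{e} \big\} - \min J.
\end{split}
\]
The functionals in braces are those belonging to the signal $\zeta + se$, and the counterterm cancels in $V_n$.
By Theorem~\ref{thm:existence}(b), $V_n(s; \eta) \to V(s)$ in probability.
Hence $V(s) = V(s; \eta)$ is a measurable function of $\eta$.
By~\eqref{equ:coercive}, $V$ is almost surely a finite concave function on $\R$, and thus differentiable outside a countable set.
Fubini's theorem provides a deterministic $s_0$ at which $V$ is almost surely differentiable.

Let $\eta'(t) = \eta(t) + s_0 \int_0^t e \, \dd s$.
By the Cameron--Martin theorem, $\eta$ and $\eta'$ have equivalent laws.
We may therefore pass to the limit in probability in the identity $V_n(s; \eta') = V_n(s_0 + s; \eta) - V_n(s_0; \eta)$.
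This gives
\[
V(s; \eta') = V(s_0 + s; \eta) - V(s_0; \eta)
\]
almost surely, for all rational $s$.
It follows that $N \{V(1/N; \eta') + V(-1/N; \eta')\} \to 0$ almost surely as the integer $N$ tends to infinity.
By equivalence of the laws, the same is true with $\eta$ in place of $\eta'$.
As $V$ is concave with $V(0) = 0$, it is almost surely differentiable at zero.

Any renormalised optimal process satisfies $V(s) \leq -s \pair{\Pi x}{e}$ for all $s$, and so $\pair{\Pi x}{e} = -V'(0)$.
Letting $e$ run through a countable dense set proves~(a), and shows that $\Pi x$ is a measurable function of $\eta$.
For complete observations $\Pi x = x$, and $x$ determines $u$.
With Theorem~\ref{thm:existence}(d), this proves~(b).

For~(c), expand $\lambda$ in an orthonormal basis of eigenfunctions of $A$.
As $P \Pi = P$, the coefficients are independent.
For wave vector $m$, the squared $L^2(I)$ norm of the coefficient has mean of order $\abs{m}^{-2}$ and variance $\lesssim \abs{m}^{-4}$.
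The means are not summable over $\Z^3$ while the variances are, so $\norm{\lambda} = \infty$ almost surely.
By Lemma~\ref{lem:objects}(b) and lower semicontinuity of the norm, $\norm{\lambda^n} \to \infty$ in probability.
The three claims now follow from Theorem~\ref{thm:existence}(b,c,d) and $\min \cA_n = \min J_n - \frac{\epsilon \gamma}{2} \norm{\lambda^n}^2$.
\end{proof}

\section{Accuracy of the optimal trajectory}
\label{sec:accuracy}
The signal cannot serve as a competitor for $\hat{x}$, since its force does not contain the singular part $\gamma \lambda$.
We therefore add the high frequencies of $\gamma z$ to it.

\begin{proof}[Proof of Theorem~\ref{thm:accuracy}]
For~(a), we have $\gamma = \epsilon^{1/9} \leq 1$, $\mu = \gamma^4$ and $\epsilon \leq \mu^2$.
We write $O_{\P}(1)$ for random variables which are bounded in probability, uniformly in $\epsilon \leq 1$ and $\zeta \in \cL_R$.
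The limits in Lemma~\ref{lem:objects} depend neither on $\epsilon$ nor on $\zeta$.
Hence $\norm{E}_{\cC}$ and the constant in~\eqref{equ:equivalence} for $w$ are $O_{\P}(1)$.
Up to an additive constant, $J$ equals
\[
\tilde{J}(y) = \frac{\mu^2}{2} \norm{w(y)}^2 + \frac12 \norm{y + \gamma z - \zeta}^2 - \epsilon E(y).
\]
Since $\theta < 2$ and $\epsilon \leq \mu^2$, the estimate~\eqref{equ:equivalence} shows that for all $y \in \cL$
\begin{equation}
\label{equ:sandwich}
- \mu^2 O_{\P}(1) \leq \tilde{J}(y) - \frac12 \norm{y + \gamma z - \zeta}^2 \leq \mu^2 R(y)^2 \, O_{\P}(1),
\end{equation}
where the random factors do not depend on $y$.

Let $N = \gamma^{-2}$ and $y^0 = \zeta - \gamma S_N z$, which belongs to $\cL$ by Lemma~\ref{lem:welldefined}(b).
From~\eqref{equ:costate},
\[
\E \norm{S_N \lambda}^2 \lesssim \sum_{0 < \abs{m} \leq 2N} \abs{m}^{-2} \lesssim N,
\qquad
\E \norm{z - S_N z}^2 \lesssim \sum_{\abs{m} > N} \abs{m}^{-6} \lesssim N^{-3}.
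\]
The first bound says that $\gamma \norm{S_N \lambda} = O_{\P}(1)$.
As $S_N$ is uniformly bounded on $C^1$, formula~\eqref{equ:shift} gives $R(y^0) = O_{\P}(1)$.
The second bound gives
\[
\norm{y^0 + \gamma z - \zeta} = \gamma N^{-3/2} O_{\P}(1) = \mu \, O_{\P}(1).
\]
By~\eqref{equ:sandwich}, $\min \tilde{J} \leq \tilde{J}(y^0) \leq \mu^2 O_{\P}(1)$.
The lower bound in~\eqref{equ:sandwich}, applied to the minimiser, now yields $\norm{\hat{x} - \zeta} = \mu \, O_{\P}(1)$, which is~(a).

For~(b) we use the standard hypercube argument.
Let again $N = \epsilon^{-2/9}$.
Consider the products of the functions $\sqrt{2/T} \sin(\pi j t/T)$, $1 \leq j \leq N^2$, with orthonormal eigenfunctions of $A$ of wave number at most $N$.
They form an orthonormal system $\phi_1, \ldots, \phi_d$ in $L^2(I; H)$, with $d$ of order $N^5$.
For $\tau \in \{-1, 1\}^d$, put
\[
\zeta^{\tau}(t) = e^{-tA} \xi + g^{\tau}(t), \qquad g^{\tau} = \epsilon \sum_{i = 1}^d \tau_i \phi_i.
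\]
Then $g^{\tau}(0) = 0$ and $\norm{\partial_t g^{\tau}} + \norm{A g^{\tau}} \lesssim \epsilon N^{9/2} = 1$.
By the first paragraph of the proof of Lemma~\ref{lem:welldefined}, all $\zeta^{\tau}$ belong to one set $\cL_R$, with $R$ independent of $\epsilon$.

Choose $\tau$ uniformly at random.
The statistics
\[
X_i = \epsilon^{-1} \int_I \big( \phi_i, \, \dd \eta - e^{-tA} \xi \, \dd t \big)
\]
are sufficient for $\tau$, and the variables $X_i - \tau_i$ are independent and standard normal.
Given $\eta$, the signs $\tau_i$ are therefore independent.
If $\abs{X_i} \leq 1$, both values of $\tau_i$ have conditional probability at least $(1 + e^2)^{-1}$, and for at least one of them $\abs{\pair{\tilde{x} - \zeta^{\tau}}{\phi_i}} \geq \epsilon$.
With probability tending to one, a fixed fraction of the indices satisfies $\abs{X_i} \leq 1$.
Chebyshev's inequality, applied conditionally on $\eta$, then shows that $\norm{\tilde{x} - \zeta^{\tau}}^2 \geq c' \epsilon^2 d$ for some $c' > 0$, with probability tending to one uniformly in $\tilde{x}$.
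Since $\epsilon^2 d$ is of order $\epsilon^{8/9}$, this proves~(b).
\end{proof}

\begin{thebibliography}{99}
\bibitem{bahouri} H.~Bahouri, J.-Y.~Chemin and R.~Danchin, {\em Fourier Analysis and Nonlinear Partial Differential Equations}, Springer, 2011.
\bibitem{barashkov} N.~Barashkov and M.~Gubinelli, A variational method for $\Phi^4_3$, {\em Duke Math. J.} 169 (2020).
\bibitem{birge} L.~Birg\'e and P.~Massart, Rates of convergence for minimum contrast estimators, {\em Probab. Theory Related Fields} 97 (1993).
\bibitem{broecker} J.~Br\"ocker, Existence and uniqueness for variational data assimilation in continuous time, arXiv:1805.09269 (2018).
\bibitem{constantin} P.~Constantin, Navier--Stokes equations and area of interfaces, {\em Comm. Math. Phys.} 129 (1990).
\bibitem{cotter} S.~L.~Cotter, M.~Dashti, J.~C.~Robinson and A.~M.~Stuart, Bayesian inverse problems for functions and applications to fluid mechanics, {\em Inverse Problems} 25 (2009).
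\bibitem{daprato} G.~Da~Prato and A.~Debussche, Two-dimensional Navier--Stokes equations driven by a space-time white noise, {\em J. Funct. Anal.} 196 (2002).
\bibitem{diperna} R.~J.~DiPerna and P.-L.~Lions, Ordinary differential equations, transport theory and Sobolev spaces, {\em Invent. Math.} 98 (1989).
\bibitem{fursikov} A.~V.~Fursikov, {\em Optimal Control of Distributed Systems. Theory and Applications}, American Mathematical Society, 2000.
\bibitem{hairerrosati} M.~Hairer and T.~Rosati, Global existence for perturbations of the 2D stochastic Navier--Stokes equations with space-time white noise, {\em Ann. PDE} 10 (2024).
\bibitem{hoang} V.~H.~Hoang, K.~J.~H.~Law and A.~M.~Stuart, Determining white noise forcing from Eulerian observations in the Navier--Stokes equation, arXiv:1303.4677 (2013).
\bibitem{ignat} R.~Ignat, F.~Otto, T.~Ried and P.~Tsatsoulis, Variational methods for a singular SPDE yielding the universality of the magnetization ripple, {\em Comm. Pure Appl. Math.} 76 (2023).
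\bibitem{kekkonen} H.~Kekkonen, M.~Lassas and S.~Siltanen, Analysis of regularized inversion of data corrupted by white Gaussian noise, {\em Inverse Problems} 30 (2014).
\bibitem{kim} J.~Kim and D.~Pollard, Cube root asymptotics, {\em Ann. Statist.} 18 (1990).
\bibitem{ledoux} M.~Ledoux and M.~Talagrand, {\em Probability in Banach Spaces}, Springer, 1991.
\bibitem{lions} P.-L.~Lions, {\em Mathematical Topics in Fluid Mechanics, Vol.~1}, Oxford University Press, 1996.
\bibitem{nickltiti} R.~Nickl and E.~S.~Titi, On posterior consistency of data assimilation with Gaussian process priors: the 2D Navier--Stokes equations, {\em Ann. Statist.} 52 (2024).
\bibitem{nicklgeerwang} R.~Nickl, S.~van de Geer and S.~Wang, Convergence rates for penalized least squares estimators in PDE constrained regression problems, {\em SIAM/ASA J. Uncertain. Quantif.} 8 (2020).
\bibitem{ottoweber} F.~Otto and H.~Weber, Quasilinear SPDEs via rough paths, {\em Arch. Ration. Mech. Anal.} 232 (2019).
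\bibitem{temam} R.~Temam, {\em Navier--Stokes Equations. Theory and Numerical Analysis}, North-Holland, 1977.
\bibitem{tremolet} Y.~Tr\'emolet, Accounting for an imperfect model in 4D-Var, {\em Q. J. R. Meteorol. Soc.} 132 (2006).
\bibitem{vasseur} A.~Vasseur, Higher derivatives estimate for the 3D Navier--Stokes equation, {\em Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 27 (2010).
\end{thebibliography}
\end{document}
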